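\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[T1]{fontenc}

\newcommand{\va}{\underline a}
\newcommand{\vb}{\underline b}
\newcommand{\vc}{\underline c}
\newcommand{\vu}{\underline u}
\newcommand{\vv}{\underline v}
\newcommand{\vw}{\underline w}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Cauchy--Schwarz approach to\\ equal-precision allocation in two-stage sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-stage survey often has to estimate several subpopulation totals equally well, with a prescribed number of units at each stage. Weso\l owski and Wieczorkowski showed that the best common squared coefficient of variation is an eigenvalue of a symmetric matrix built from population quantities, and that its eigenvector determines the allocation. We give a short algebraic proof of this theorem. The precisions are averaged with the squared coordinates of the eigenvector as weights, and the Cauchy--Schwarz inequality is applied once for each stage. Neither Lagrange multipliers nor the Perron--Frobenius theorem are needed. The same lines show that the optimum is global and unique, that it minimizes the worst precision among all allocations, and that the assumption of a single positive eigenvalue can be dropped.
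\end{abstract}

\section{Introduction}
Suppose that a survey reports a total for each of $d$ disjoint subpopulations $U_1,\ldots,U_d$, and let $T_j$ be the squared coefficient of variation (CV) of the estimator in $U_j$. The subpopulations compete for the same sample. An allocation has \emph{equal precision} if
$$
T_1=\ldots=T_d=T,
$$
and we look for one with the least $T$. In two-stage sampling there are two resources to divide: the number of primary sampling units (PSUs) and the expected number of secondary sampling units (SSUs).

Niemiro and Weso\l owski (2001) turned this question into an eigenproblem for two particular designs, and Kozak, Zieli\'nski and Singh (2008) added priority weights. The general result is Theorem 3.1 of Weso\l owski and Wieczorkowski (2015), a paper we call WW. Its proof solves the stationarity equations of a Lagrange function, eliminates two multipliers, recognizes an eigenvalue equation in the remaining ones, and applies the Perron--Frobenius theorem to a shifted matrix. The eigenproblem method was developed further by Khan and Weso\l owski (2019) and Weso\l owski (2019). Software for multi-domain allocation is provided by W\'ojciak (2026).

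We prove the theorem of WW directly. The key observation is that the quadratic form of their matrix, evaluated at a positive vector $\vu$, is the least possible value of $\sum_j u_j^2T_j$. For the leading eigenvector, the allocation attaining this value makes all the $T_j$ equal, and so it solves the problem.

The tools are old. The derivation of optimal allocations from the Cauchy--Schwarz inequality is due to Stuart (1954); see also Cochran (1977), Ch.~5. Taking absolute values in a quadratic form is the usual way of showing that a leading eigenvector has constant sign. Bounding a maximum by a weighted mean is ordinary weak duality; for a related use of weights and Perron roots in power control, see Sta\'nczak et al.\ (2009). Our weights are, up to a factor, the multipliers found in WW, and our final substitution is their derivation of the eigenvalue equation read backwards. The contribution here is the combination of these tools into a direct proof. We know of no earlier proof of this kind, although we have not checked the full texts of the two 2019 papers.

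Section 2 recalls the basic inequality in the single-stage setting. Section 3 contains the theorem, its proof and an application. A small example is given in Section 4, and Section 5 compares the two proofs.

\section{Optimal allocation in single-stage sampling}
Take finitely many numbers $r_k\ge0$, not all zero, and numbers $w_k\ge0$ with sum $w$, such that $w_k>0$ whenever $r_k>0$. With the convention $0/0=0$, the Cauchy--Schwarz inequality for the vectors $(r_k/\sqrt{w_k})$ and $(\sqrt{w_k})$ reads
\begin{equation}\label{CS}
\sum_k\frac{r_k^2}{w_k}\ \ge\ \frac1w\Big(\sum_k r_k\Big)^2,
\qquad\mbox{with equality iff}\quad w_k=w\,\frac{r_k}{\sum_l r_l}\ \mbox{ for all }k.
\end{equation}
When $r_k$ is the size of stratum $k$ times its standard deviation, the case of equality is the Neyman allocation.

To see where a matrix comes from, let stratum $h$ of $U_j$ receive $x_{j,h}$ out of $x$ units. Under simple random sampling without replacement (SRSWOR) in strata, $T_j=\sum_h A_{j,h}/x_{j,h}-c_j$ for certain population constants $A_{j,h}$ and $c_j$. For positive $u_1,\ldots,u_d$, inequality \eqref{CS} with $r_{j,h}=u_j\sqrt{A_{j,h}}$ gives
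$$
\sum_j u_j^2T_j\ \ge\ \frac1x\Big(\sum_j u_j\sum_h\sqrt{A_{j,h}}\Big)^2-\sum_j c_ju_j^2 .
$$
The right-hand side is a quadratic form in $\vu$. A second stage of sampling adds one more square to it.

\section{Equal-precision allocation in two-stage sampling}
\subsection{The minimization problem and its solution}
Let $j=1,\ldots,d$, let $h=1,\ldots,H_j$, and let $i$ run over a finite set $\mathcal V_{j,h}$. The data are positive numbers $c_j$, $A_{j,h}$, $\alpha_{j,h,i}$, $x$, $z$ and non-negative numbers $B_{j,h,i}$. An \emph{allocation} is a family of positive numbers $x_{j,h}$, $z_{j,h,i}$ such that
\begin{equation}\label{budget}
\sum_{j,h}x_{j,h}=x,\qquad \sum_{j,h,i}\alpha_{j,h,i}\,x_{j,h}\,z_{j,h,i}=z .
\end{equation}
Its precisions are
\begin{equation}\label{Tj}
T_j=\sum_h\frac1{x_{j,h}}\Big(A_{j,h}+\sum_i\frac{B_{j,h,i}}{z_{j,h,i}}\Big)-c_j,\qquad j=1,\ldots,d.
\end{equation}
Define the vectors $\va$, $\vb$ and the symmetric matrix $D$ by
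$$
a_j=\frac1{\sqrt x}\sum_h\sqrt{A_{j,h}},\qquad
b_j=\frac1{\sqrt z}\sum_{h,i}\sqrt{\alpha_{j,h,i}B_{j,h,i}},\qquad
D=\va\,\va^T+\vb\,\vb^T-\diag(\vc).
$$

The formula of WW, displayed in \eqref{sol} below, returns $z_{j,h,i}=0$ when $B_{j,h,i}=0$. We therefore admit the value zero for such indices, reading $0/0$ in \eqref{Tj} as $0$. The formula also presupposes $\vb\ne0$, which we assume in the theorem. Remark \ref{zero} covers the case $\vb=0$ and the problem with strictly positive variables.

\begin{theorem}\label{main}
Let $\lambda$ be the largest eigenvalue of $D$, and let $\vv\in\mathbb R^d$ be any eigenvector for $\lambda$. Then the $v_j$ are non-zero and of one sign, and
\begin{equation}\label{sol}
x_{j,h}=x\,\frac{v_j\sqrt{A_{j,h}}}{\sum_{k,g}v_k\sqrt{A_{k,g}}},\qquad
z_{j,h,i}=\frac{z}{x_{j,h}}\;\frac{v_j\sqrt{B_{j,h,i}/\alpha_{j,h,i}}}{\sum_{k,g,l}v_k\sqrt{\alpha_{k,g,l}B_{k,g,l}}}
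\end{equation}
is an allocation with $T_1=\ldots=T_d=\lambda$. Every other allocation has $\max_jT_j>\lambda$.
\end{theorem}

If $D$ has a unique positive eigenvalue, then that eigenvalue is $\lambda$. In this case the theorem says that \eqref{sol} minimizes $T$ subject to \eqref{budget} and $0<T=T_1=\ldots=T_d$, and that the minimum is $\lambda$. This is Theorem 3.1 of WW.

Apart from \eqref{CS}, we use only Rayleigh's inequality: if $\lambda$ is the largest eigenvalue of a real symmetric matrix $D$, then $\vu^TD\vu\le\lambda\,\vu^T\vu$ for all real $\vu$ (Horn and Johnson (1985), Th.~4.2.2).

\begin{proof}
\emph{Sign.} Among vectors of its length, $\vv$ maximizes
$$
\vu^TD\vu=(\va^T\vu)^2+(\vb^T\vu)^2-\sum_jc_ju_j^2 .
$$
If $\vv$ had coordinates of both signs, replacing each $v_j$ by $|v_j|$ would increase the first term, would not decrease the second, and would preserve the third. As \eqref{sol} is the same for $\vv$ and $-\vv$, we may thus take all $v_j\ge0$. Then $\va^T\vv>0$, and row $j$ of $D\vv=\lambda\vv$ gives
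\begin{equation}\label{row}
(\lambda+c_j)\,v_j=a_j\,\va^T\vv+b_j\,\vb^T\vv>0 .
\end{equation}
Hence all $v_j>0$.

\emph{Lower bound.} Put $y_{j,h,i}=\alpha_{j,h,i}x_{j,h}z_{j,h,i}$. The constraints become $\sum x_{j,h}=x$ and $\sum y_{j,h,i}=z$, while
\begin{equation}\label{split}
T_j+c_j=\sum_h\frac{A_{j,h}}{x_{j,h}}+\sum_{h,i}\frac{\alpha_{j,h,i}B_{j,h,i}}{y_{j,h,i}} .
\end{equation}
Multiply by $v_j^2$, sum over $j$, and apply \eqref{CS} to each of the two sums. Together with \eqref{row}, this gives
\begin{equation}\label{key}
\sum_jv_j^2\,(T_j+c_j)\ \ge\ (\va^T\vv)^2+(\vb^T\vv)^2\ =\ \sum_jv_j^2\,(\lambda+c_j).
\end{equation}
By \eqref{CS}, equality holds for exactly one allocation, namely
\begin{equation}\label{eq}
x_{j,h}=\frac{v_j\sqrt{x\,A_{j,h}}}{\va^T\vv},\qquad
y_{j,h,i}=\frac{v_j\sqrt{z\,\alpha_{j,h,i}B_{j,h,i}}}{\vb^T\vv},
\end{equation}
which is \eqref{sol}. For any other allocation \eqref{key} is strict, so some $T_j$ exceeds $\lambda$.

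\emph{Equal precision.} Substituting \eqref{eq} into \eqref{split} and using \eqref{row}, we get
\[
T_j+c_j=\frac{a_j\,\va^T\vv+b_j\,\vb^T\vv}{v_j}=\lambda+c_j,\qquad j=1,\ldots,d.\qedhere
\]
\end{proof}

\begin{remark}\label{zero}
If $\vb=0$, then all $B_{j,h,i}$ vanish and the $z_{j,h,i}$ do not affect the precisions. The proof, with the second sum in \eqref{split} deleted, gives the optimal value $\lambda$ and the first formula in \eqref{sol}. The $z_{j,h,i}$ are then arbitrary subject to \eqref{budget}. This also proves the single-stage result, Theorem 2.1 of WW.

Suppose next that some, but not all, of the $B_{j,h,i}$ vanish, and that all $z_{j,h,i}$ are required to be strictly positive. Then \eqref{sol} is excluded, so every equal-precision allocation has $T>\lambda$. Still, $\lambda$ is the infimum. To see this, apply the theorem with $z-\varepsilon$ in place of $z$, and spread the remaining $\varepsilon$ evenly over those $y_{j,h,i}$ for which $B_{j,h,i}=0$. The resulting allocation is strictly positive. Its common precision is the largest eigenvalue of $D+\frac{\varepsilon}{z-\varepsilon}\vb\,\vb^T$, which tends to $\lambda$ as $\varepsilon\downarrow0$. Thus zeros have to be admitted for the minimum to exist.
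\end{remark}

The sign of $\lambda$ played no role in the proof. In a survey $\lambda$ is a squared CV, so it is useful to know when it is positive. WW give a sufficient condition in their Proposition 3.2. The quadratic form gives an exact one.

\begin{proposition}
Let $P=\sum_ja_j^2/c_j$, $Q=\sum_jb_j^2/c_j$ and $R=\sum_ja_jb_j/c_j$. Then $\lambda>0$ if and only if
$$
P+Q+\sqrt{(P-Q)^2+4R^2}>2 .
$$
\end{proposition}

\begin{proof}
Let $W$ be the $d\times2$ matrix with rows $(a_j,b_j)/\sqrt{c_j}$. For $w_j=\sqrt{c_j}\,u_j$ we have $\vu^TD\vu=\vw^T(WW^T-I)\vw$. So $\lambda>0$ exactly when $WW^T$ has an eigenvalue above $1$. Its non-zero eigenvalues are those of $W^TW=\left(\begin{smallmatrix}P&R\\R&Q\end{smallmatrix}\right)$, and the largest of them is half of the left-hand side of the stated inequality.
\end{proof}

\subsection{Application to stratified SRSWOR at both stages}
Let stratum $h$ of $U_j$ contain $M_{j,h}$ PSUs, whose totals have variance $\sigma_{j,h}^2$, and draw $m_{j,h}$ of them. Let $i\in\mathcal V_{j,h}$ label the second-stage strata in all these $M_{j,h}$ PSUs. Stratum $i$ has $N_{j,h,i}$ SSUs and variance $S_{j,h,i}^2$, and $n_{j,h,i}$ of its SSUs are drawn if its PSU is selected. If $t_j$ is the total in $U_j$, then the squared CV of its $\pi$-estimator is (S\"arndal, Swensson and Wretman (1992), Ch.~4.3)
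$$
\frac1{t_j^2}\sum_h\Big[\Big(\tfrac1{m_{j,h}}-\tfrac1{M_{j,h}}\Big)M_{j,h}^2\sigma_{j,h}^2
+\tfrac{M_{j,h}}{m_{j,h}}\sum_i\Big(\tfrac1{n_{j,h,i}}-\tfrac1{N_{j,h,i}}\Big)N_{j,h,i}^2S_{j,h,i}^2\Big].
$$
As observed in WW, this is \eqref{Tj} with $x_{j,h}=m_{j,h}$, $z_{j,h,i}=n_{j,h,i}$ and
\begin{gather*}
A_{j,h}=\frac{M_{j,h}}{t_j^2}\Big(M_{j,h}\sigma_{j,h}^2-\sum_iN_{j,h,i}S_{j,h,i}^2\Big),\\
B_{j,h,i}=\frac{M_{j,h}N_{j,h,i}^2S_{j,h,i}^2}{t_j^2},\qquad
c_j=\frac1{t_j^2}\sum_hM_{j,h}\sigma_{j,h}^2 .
\end{gather*}
For $\alpha_{j,h,i}=1/M_{j,h}$, the constraints \eqref{budget} fix the number of PSUs and the expected number of SSUs. Hence \eqref{sol} is the optimal equal-precision allocation whenever all $A_{j,h}>0$. The other two-stage designs in WW are also instances of \eqref{budget} and \eqref{Tj}. As in that paper, sample sizes are treated as real numbers, with no upper bounds imposed in the strata.

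\section{Numerical example}
The following artificial example can be checked by hand. Let $d=2$, with one value of $h$ and one of $i$ in each subpopulation, and suppress these two indices. Take $\alpha_1=\alpha_2=1$, $x=9$, $z=16$ and
$$
(A_1,A_2)=(144,9),\qquad (B_1,B_2)=(16,64),\qquad (c_1,c_2)=(4,1).
$$
Then $\va=(4,1)^T$, $\vb=(1,2)^T$ and $D=\left(\begin{smallmatrix}13&6\\6&4\end{smallmatrix}\right)$. The eigenvalues are $16$ and $1$. Both are positive, so the hypothesis of WW fails. For the leading eigenvector $\vv=(2,1)^T$, inequality \eqref{key} becomes
$$
4T_1+T_2=\frac{24^2}{x_1}+\frac{3^2}{x_2}+\frac{8^2}{y_1}+\frac{8^2}{y_2}-17\ \ge\ \frac{27^2}{9}+\frac{16^2}{16}-17=5\cdot16 .
$$
Equality holds only for $(x_1,x_2)=(8,1)$ and $(z_1,z_2)=(1,8)$, where indeed $T_1=T_2=16$.

\section{Conclusions}
The optimal equal-precision allocation is a Neyman allocation at each stage, with the variance of subpopulation $j$ weighted by $v_j^2$. The single inequality \eqref{key} replaces the Lagrange function with its $d+2$ multipliers, the two families of stationarity equations and the elimination that follows them. A comparison of $\vv$ with $(|v_j|)$ replaces the shift of the matrix and the Perron--Frobenius theorem.

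An argument by stationary points must also ensure that a minimizer exists and that the multiplier rule applies to it. These questions do not arise here, since \eqref{key} compares the solution with every competitor. The same comparison yields uniqueness and minimax optimality, whatever the number of positive eigenvalues of $D$.

Priority weights $\kappa_j>0$ are handled by the rescaling used in WW. After $A_{j,h}$, $B_{j,h,i}$ and $c_j$ are divided by $\kappa_j$, Theorem \ref{main} gives the allocation minimizing $\max_jT_j/\kappa_j$.

\vspace{8mm}\small
\noindent{\bf References}

\begin{enumerate}
\item {\sc Cochran, W.G.} {\em Sampling Techniques}, 3rd ed., Wiley, New York, 1977.

\item {\sc Horn, R.A., Johnson, C.R.} {\em Matrix Analysis}, Cambridge Univ. Press, Cambridge, 1985.

\item {\sc Khan, M.G.M., Weso\l owski, J.} Neyman-type sample allocation for domains-efficient estimation in multistage sampling. {\em AStA Adv. Statist. Anal.} {\bf 103} (2019), 563--592.

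\item {\sc Kozak, M., Zieli\'nski, A., Singh, S.} Stratified two-stage sampling in domains: Sample allocation between domains, strata and sampling stages. {\em Statist. Probab. Lett.} {\bf 78} (2008), 970--974.

\item {\sc Niemiro, W., Weso\l owski, J.} Fixed precision optimal allocation in two-stage sampling. {\em Appl. Math. (Warsaw)} {\bf 28} (2001), 73--82.

\item {\sc S\"arndal, C.-E., Swensson, B., Wretman, J.} {\em Model Assisted Survey Sampling}, Springer, New York, 1992.

\item {\sc Sta\'nczak, S., Kaliszan, M., Bambos, N., Wiczanowski, M.} A characterization of max-min SIR-balanced power allocation with applications. arXiv:0901.0824 (2009).

\item {\sc Stuart, A.} A simple presentation of optimum sampling results. {\em J. Roy. Statist. Soc. B} {\bf 16} (1954), 239--241.

\item {\sc Weso\l owski, J.} Multi-domain Neyman--Tchuprov optimal allocation. {\em Statist. Trans. New Ser.} {\bf 20(4)} (2019), 1--12.

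\item {\sc Weso\l owski, J., Wieczorkowski, R.} An eigenproblem approach to optimal equal-precision sample allocation in subpopulations. arXiv:1503.08686 (2015).

\item {\sc W\'ojciak, W.} {\em stratallo: Optimum Sample Allocation in Stratified Sampling}. R package, version 3.0.1, CRAN, 2026.
\end{enumerate}
\end{document}
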